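# Context Models Solve Every Permutation Puzzle

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin Tree Search with context models (LTS+CM) learns to solve the Rubik's cube from contexts that each see only two cubies. We ask which other puzzles have such a policy, and when it can be learned. Consider any permutation puzzle with $n$ pieces, $A$ actions and diameter $D$. We show that it has a context model of polynomial size, whose contexts see $O(\log(nAD))$ pieces, with which LTS solves every instance in $\mathrm{poly}(n,A,D)$ expansions. Our main result is an algorithm that learns a model with contexts of logarithmic size in time $\mathrm{poly}(n,A,D,E)$. Here $E$ is a group parameter that is polynomial in $n$ whenever there are boundedly many kinds of pieces, or boundedly many pieces of each kind. The core of the learner writes any element of a permutation group as a short word in arbitrary given generators, without relying on any conjecture. Finally, we show that removing the dependence on $E$ would give a polynomial-time approximation algorithm for worst-case lattice problems.

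## 1 Introduction

We study search problems in which every action permutes a fixed set of pieces, as in the Rubik's cube. A learner receives a simulator of the puzzle and nothing else. It must produce a policy with which any instance is solved quickly, not necessarily by a shortest solution.

Levin Tree Search (LTS) bounds its number of expansions in terms of the probability that its policy gives to a solution [Orseau et al., 2018]. Orseau, Hutter and Lelis [2023] represent the policy by a context model, which is a product of simple predictors, and prove that the bound is convex in the parameters. Convexity lets us find the best model for given solutions, but it does not say that any model is good. Yet their experiments solve the cube in a few hundred expansions with contexts on pairs of cubies. They point out that this is surprising, and leave the automatic choice of contexts to future work.

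A general guarantee faces two obstacles. First, classical solvers run long macros that temporarily undo earlier progress [Korf, 1985], whereas a context model has no counter to keep its place in a macro.

Second, finding the macros is the factorization problem for permutation groups. The polynomial-time membership algorithm [Furst et al., 1980] can produce exponentially long words. Finding shortest words is NP-hard [Even and Goldreich, 1981]; see Lohrey and Thumm [2026] for recent work on the exact problem. Practical methods are heuristic [Minkwitz, 1998]. Polynomial guarantees exist for special generators, such as cycles of bounded length [Driscoll and Furst, 1987], generators of the symmetric group that include an element of small support [Babai et al., 2004], and random pairs [Helfgott et al., 2015].

The closest earlier work is by Eberhard et al. [2026]. They bound the diameter of a finite group by the parameter $E$ and the worst-case diameters of its composition factors. For general transitive groups this bound is polynomial under Babai's conjecture, while the unconditional bounds are quasipolynomial [Helfgott and Seress, 2014]. We borrow their parameter, their treatment of solvable groups and one of their structure theorems. Our result is an unconditional algorithm, polynomial in the actual diameter of the puzzle. To our knowledge, none was known even for transitive groups.

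We first define the setting (Section 2) and reduce the analysis of LTS to that of a greedy policy (Section 3). We then show that small context models always exist (Section 4), give the learner (Section 5), and prove that $E$ cannot be dropped under a standard assumption (Section 6), before concluding (Section 7).

## 2 Notation and Problem Definition

Appendix A states the standard facts (F1)–(F5) that we use, and Appendix C summarizes the notation. Let $[t]=\{1,\dots,t\}$. All implied constants and polynomials are absolute.

A *permutation puzzle* has $n$ pieces and a list $\mathcal A$ of $A$ permutations of $[n]$, the *actions*, closed under inverses. The *states* are the elements of the group $G\ne1$ that they generate. In state $g$, piece $i$ is at location $i^g$, and action $a$ leads to $ga$. The identity is the solved state. A simulator reveals the puzzle by applying each action once to the solved state.

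The *diameter* $D$ is the largest distance from a state to the identity, so every solver needs $D$ moves on some state. Writing $N'$ for the derived subgroup of $N$, let
$$E=\max\{\text{exponent of }N/N' : N\trianglelefteq G\}.$$

**Example 1 (Kinds of pieces).** The kinds of pieces, such as corners and edges, are the orbits of $G$. With $b$ orbits, $E\le n^{O(b)}$ (Appendix A). If every orbit has at most $s$ pieces, then $E\le\mathrm{lcm}(1,\dots,s)$. The latter covers Rubik's cubes of all sizes with labelled stickers, where $s=24$.

Let $G_j$ be the subgroup fixing pieces $1,\dots,j$. A *task* is a pair $(j,x)$ with $x\neq j$ such that some $u_{j,x}\in G_{j-1}$ sends $j$ to $x$. There are at most $n^2$ tasks.

A *context* specifies the locations of some pieces, and is active in the states that agree with it. The contexts on one set of pieces form a *mutex set*. The *order* of a model is the largest number of pieces in a context. With $\mathcal Q(g)$ the set of active contexts, the policy of Orseau et al. [2023] is
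$$\pi(a\mid g)=(1-\varepsilon_{\rm mix})\frac{\exp\sum_{c\in\mathcal Q(g)}\beta_{c,a}}{\sum_{a'}\exp\sum_{c\in\mathcal Q(g)}\beta_{c,a'}}+\frac{\varepsilon_{\rm mix}}A,\qquad \beta_{c,a}\in[\ln\varepsilon_{\rm low},0].$$
A context whose parameters are all equal has no effect and is not stored.

## 3 Levin Tree Search

**Theorem 2 (LTS upper bound, Orseau et al. [2023], Theorem 1).** *If some solution has length $d$ and probability $p$ under the policy, then LTS finds a solution within $1+d/p$ expansions.*

Suppose each context gives each action a score $w_{c,a}\in[0,W]$, and scores are summed over the active contexts. We say that the scores *solve the puzzle in $L$ moves* if, in each unsolved state, one action leads all others by at least 1, and following the leading actions solves every state within $L$ moves.

**Lemma 3 (From scores to expansions).** *If the scores solve the puzzle in $L$ moves, then there is a model on the same contexts, with $\ln(1/\varepsilon_{\rm low})=W\ln(4AL)$, for which LTS solves every state within $2L+1$ expansions.*

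*Proof.* Take $\beta_{c,a}=(w_{c,a}-W)\ln(4AL)$ and $\varepsilon_{\rm mix}=1/(4L)$. The leading action has probability at least $1-1/(2L)$, so the greedy solution has probability at least $1/2$. Apply Theorem 2. ∎

## 4 Context Models

**Theorem 4 (Small models exist).** *Every permutation puzzle has a set $R$ of $O(\log(nAD))$ pieces and a context model such that:*

1. *every context sees $R$ and at most 8 other pieces;*
2. *the number of contexts and $1/\varepsilon_{\rm low}$ are $\mathrm{poly}(n,A,D)$;*
3. *LTS solves every state in $\mathrm{poly}(n,A,D)$ expansions.*

*If $G$ is $\mathrm{Alt}(n)$ or $\mathrm{Sym}(n)$, then $|R|=O(\log(nAD)/\log n)$.*

In the last case the order is constant for all generating sets of polynomial size and diameter.

The idea is to use the pieces of $R$ as a program counter, somewhat like the instruction pointer in the counters of Chakraborty et al. [2018]. The difficulty is that we do not choose the actions. An action may scramble the counter, or fail to move it at all.

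Let
$$\ell=1+\lceil2AD^2\ln(10|G|)\rceil,\qquad \Lambda=\ell(D+1),\qquad M=200n^2\Lambda^2 .$$
Number the pieces so that $G_0>G_1>\cdots$ decreases strictly until it reaches 1. Let $r$ be least such that $|G:G_r|\ge M$ or $G_r=1$, and take $R=[r]$. The *register* of a state $g$ is $(1^g,\dots,r^g)$. Its set of values $X$ has size $|G:G_r|\le nM$, and $r\le1+\log_2M$. If $G\ge\mathrm{Alt}(n)$, then $M>|G:G_{r-1}|\ge n^{(r-1)/2}$, which gives the sharper bound on $r$.

**Lemma 5 (Spread-out walks).** *Suppose $|X|\ge M$, and let $u_1,\dots,u_m\in G$ with $m\le n^2$. There are states $g_1,\dots,g_m$ and $g_{m+1}=1$ and, for each $k\in[m]$, two walks to $g_{k+1}$, one from $g_k$ and one from $u_kg_k$, with the following properties. Each walk has at most $\Lambda$ states, and all the walks together visit each register value at most 8 times.*

*Proof.* Fix a word of length at most $D$ for each $h\in G$. To perform a *leg* from a state $g$, draw $h$ uniformly, trace its word in $X$ from the register of $g$, erase the loops of this path, and apply the remaining actions to $g$. A leg repeats no register value. It moves the register as $h$ does, and so ends at a uniform register value. A *tour* consists of $\ell$ legs, with one step of the lazy random walk of (F2) between consecutive legs.

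For fixed $h$, a leg maps the states with register $v$ bijectively onto those with register $v^h$, so it permutes $G$. The transition matrix of a leg is thus an average of permutation matrices, and does not increase the Euclidean distance to the uniform distribution. By (F2), a tour from any state therefore ends at each state with probability at most $1.1/|G|$.

A leg that starts at a uniform register value meets a fixed set $F\subseteq X$ with probability at most $(D+1)|F|/|X|$, since each value on the unerased path is uniform. This has two consequences.

- Given legs $1,\dots,i$, each leg from $i+2$ on starts at a uniform value. So, except with probability $\Lambda^2/M\le0.01$, only consecutive legs share register values.
- Call $g$ *safe for $F$* if a tour from $g$ meets $F$ with probability at most $0.1$. If $|F|\le2n^2\Lambda$, a tour from a uniform state meets $F$ with probability at most $0.01$. By Markov's inequality, at least 90% of the states are safe.

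Call a tour *good for $F$* if it avoids $F$ and visits each register value at most twice. From a safe state, a tour is good with probability at least $0.89$. Hence at least 80% of all states are endpoints of good tours from that state.

We construct the walks for $k=m,\dots,1$. Let $F_k$ be the set of register values on the walks of index at least $k$, so $F_{m+1}=F_{m+2}=\emptyset$. Assume that $g_{k+1}$ is safe for $F_{k+2}$. Choose $g_k$ safe for $F_{k+1}$ such that both $g_k$ and $u_kg_k$ are endpoints of tours from $g_{k+1}$ that are good for $F_{k+2}$. These conditions exclude at most 10%, 20% and 20% of the states, so a choice exists. Reverse the two tours.

Only walks with equal or consecutive indices share register values. Each value is thus visited at most $2\cdot2\cdot2$ times. ∎

*Proof of Theorem 4.* List the tasks with $j>r$ in lexicographic order. For the $k$-th task $(j,x)$, let $u_k=u_{j,x}$ and
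$$B_k=\{h\in G_{j-1}: j^h=j\text{ or }j^h\ge x\}.$$
If there are $m$ tasks, put $B_{m+1}=\{1\}$. Then $B_1=G_r$ and
$$B_k=B_{k+1}\cup G_ju_k,\qquad G_j\subseteq B_{k+1}.\tag{1}$$
Take the walks of Lemma 5. If $G_r=1$, then $m=0$ and we only need $g_1=1$.

Every non-final position on a walk of index $k$ gives a *rule*. If the walk is at state $g$ there, the rule applies to the states in $B_{k+1}g$ for the walk from $g_k$, and to those in $G_jg$ for the walk from $u_kg_k$. It recommends the next action of the walk. Order the rules by $k$, then by walk, then by position.

Our policy follows the latest applicable rule. If there is none, it follows a *default* rule, which moves the register along a shortest path in $X$ to the register of $g_1$.

By (1) and downward induction on $k$, every state in $B_kg_k$ is solved or has an applicable rule of index at least $k$. The states with the register of $g_1$ form $B_1g_1$, so the initial run of default moves has length at most $D$. After any other rule is followed, either the next rule of the same walk applies, or the state lies in $B_{k+1}g_{k+1}$. The latest applicable rule therefore advances at every move. Every state is solved within $L=D+2n^2\Lambda$ moves.

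It remains to express this policy by scores. Each rule applies at a single register value, so each value $v$ has at most 8 rules. List them from latest to earliest, followed by the default. The condition of the $i$-th rule restricts each piece separately to a set of locations. Let $f_i(g)$ be the number of pieces that violate their restriction. At register value $v$, the $i$-th rule gives its action the score
$$2^i\prod_{i'<i}f_{i'}(g).$$
If the $i$-th rule is the first applicable one, these products are positive and nondecreasing up to $i$, and zero afterwards. Its action therefore leads by at least 1.

Expanding the products gives sums of indicators that each involve $R$ and at most 8 other pieces. Only boundedly many terms involve a given set of pieces, so $W=O(1)$. There are at most $|X|\,n^{O(1)}$ contexts, and Lemma 3 concludes the proof. ∎

**Remark 6.** The policy depends only on the current state, so the state pruning of LTS+CM is safe for it. The theorem is asymptotic, and does not prove that pairs of cubies suffice for the standard cube.

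## 5 Learning

Lemma 5 finds walks with prescribed endpoints by counting, which gives no efficient algorithm. Our main result removes this obstacle.

**Theorem 7 (Learning in polynomial time).** *There is a randomized algorithm that, given the actions of any permutation puzzle and $\delta>0$, does the following with probability at least $1-\delta$. In time $\mathrm{poly}(n,A,D,E,\log\frac1\delta)$, it outputs a context model of order $O(\log(nADE))$ with which LTS solves every state within $AD^2E\,n^{O(1)}$ expansions.*

The algorithm needs to know neither $D$ nor $E$. It rests on the following result, which does not involve policies.

**Theorem 8 (Short words).** *With the same probability and time bounds, any given $g\in G$ can be written as a product of at most $AD^2E\,n^{O(1)}$ actions.*

### 5.1 From Words to Contexts

*Proof of Theorem 7.* Apply Theorem 8, with failure probability $\delta/n^2$, to each $u_{j,x}^{-1}$. This gives a macro of length at most $L_0=AD^2En^{O(1)}$ for each task.

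Run each macro from $u_{j,x}$ and record the tuples $(1^g,\dots,j^g)$ that it passes through, except $(1,\dots,j)$. Label each recorded tuple with the next action of an occurrence that has the fewest remaining moves. In state $g$, play the label of the longest recorded prefix of $(1^g,\dots,n^g)$.

Such a prefix exists when $g\ne1$, since the prefix ending at the first misplaced piece is recorded. Let $j$ be the length of the longest one. After the move, the prefix of length $j$ is either recorded with fewer remaining moves, or equal to $(1,\dots,j)$. In the second case the state is solved or has a longer recorded prefix. So $j$ never decreases, and every state is solved within $nL_0$ moves.

We now shorten the conditions by the argument of Blum [1992]. Let $\mathcal T$ be the prefix tree of the recorded tuples, which has $O(n^3L_0)$ nodes. For each node $z$, we build a list of rules that ends with an unconditional rule, and whose first applicable rule gives the right action on the unsolved states extending $z$.

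A leaf needs one unconditional rule, and so does a one-step extension of a node that falls outside $\mathcal T$. For an inner node $z$ of depth $j$, let $zx^*$ be the child with the largest subtree. For each location $x\ne x^*$, take the list of $zx$ and add the condition "piece $j+1$ is at $x$" to all its rules. Concatenate these lists, and append the list of $zx^*$ unchanged.

A condition is added only when we leave the tree or at least halve the subtree. The root's list thus has at most $n|\mathcal T|$ rules, each on at most $1+\log_2|\mathcal T|$ pieces. Make each rule's condition a context, and let the $i$-th rule from the end give score $2^i$ to its action. These scores have polynomially many bits and solve the puzzle in $nL_0$ moves. Apply Lemma 3. ∎

### 5.2 Isolating a Simple Factor

For now, assume access to *samples*, that is, independent uniform elements of $G$. Random scrambles will replace them at the end. We write $y^h=h^{-1}yh$ and $[y,z]=y^{-1}y^z$.

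We build products of samples, actions and their inverses. The *cost* of a product is its number of factors, and it is *cheap* if its cost is $n^{O(1)}$. A subgroup of index $n^{O(1)}$ can be sampled by rejection, which takes more time but adds no cost.

The usual approach descends through $G$ layer by layer, building the words for each layer from those of the previous one. Costs then multiply. We instead reach every nonabelian layer directly from the samples.

**Lemma 9 (Escape).** *Let $Q\le P$ be finite groups. If the normal closure of $y\in P$ is not contained in $Q$, then $\Pr_{h\in P}[y^h\notin Q]\ge1/\log_2|P|$.*

*Proof.* The normal closure is generated by $t\le\log_2|P|$ conjugates $y_1,\dots,y_t$ of $y$. For every $h$, some $y_i^h$ lies outside $Q$. Take a union bound. ∎

Consequently, given $n^{O(1)}$ elements of cost at most $\kappa$, we can find at most $\log_2|G|$ generators of their normal closure in $G$, each of cost at most $\kappa+2$. We keep adding random conjugates that enlarge the current subgroup.

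Let $\mu(T)$ be the least degree of a faithful permutation representation of $T$. The next lemma collects consequences of the classification of finite simple groups. Its proof is in Appendix B.

**Lemma 10 (Simple groups).** *There is an integer $\gamma$ such that the following holds for every nonabelian simple group $T$, every $d\ge\mu(T)$, and $s=d^\gamma$.*

*(a) If $\nu$ is a conjugation-invariant distribution on $T$ with $\nu(1)\le1/2$, then the product of $s$ independent draws takes each value with probability at least $1/(2|T|)$.*

*(b) There are coprime $e_1,e_2\in[s]$ such that each equation $z^{e_i}=1$ holds on at least a $1/s$ fraction of $T$.*

*(c) Call $u$ accessible if $u\in\{z,z^2,\dots,z^s\}$ for at least a $1/s$ fraction of the $z\in T$. If $T$ is given as a quotient of a subgroup of $\mathrm{Sym}(d)$, any element can be written as a product of at most $s$ accessible elements in expected time $d^{O(1)}$.*

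For the rest of this subsection, suppose that
$$K\trianglelefteq H\le G,\qquad |G:H|\le n^3,\qquad H/K=U\times P,$$
where $U$ is nonabelian simple. Call $y\in H$ *alive* if its $U$-component is not 1, and write $\bar y$ for its $P$-component. We want a cheap alive $y$ with $\bar y=1$.

For alive $y,z$, define $y\star z=[y,z^h]$, where $h$ is sampled from $H$ until the result is alive. Lemma 9, applied to a centralizer in $U$, shows that each attempt succeeds with probability at least $1/\log_2|U|$. Acceptance depends only on $U$-components, so $\bar h$ remains uniform and independent of $y$ and $z$. The cost of $y\star z$ is at most 8 times the larger of the two costs.

We measure progress towards a subgroup $Q\le P$, not necessarily normal, by
$$\|y\|_Q=\Pr_{h\in P}[\bar y^{\,h}\notin Q].$$
This is the fraction of the cosets of $Q$ that $\bar y$ moves. A commutator of two permutations moves at most three times as many points as their supports share, a fact also exploited by Babai et al. [2004]. Hence $\mathbb E\|y\star y\|_Q\le3\|y\|_Q^2$. By Markov's inequality, $6\|y\star y\|_Q\le(6\|y\|_Q)^2$ with probability at least $1/2$. Starting from $\|y\|_Q\le1/12$, performing $j$ rounds of $y\leftarrow y\star y$ therefore gives
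$$\|y\|_Q\le\tfrac16\,2^{-2^j}\quad\text{with probability at least }2^{-j}.\tag{2}$$

Algorithm 1 combines this with a balanced commutator of powers, a device from the construction of group laws [Kozma and Thom, 2016].

**Algorithm 1.** One descent step. It takes an alive element and returns an alive element.

```
def step(y, d):
  s = d^γ
  b = least power of 2 with b ≥ 16 s²
  repeat ⌈log₂ log₂(8bs)⌉ times: y = y ⋆ y
  for i = 1..b:
    sample h₁..hₛ from H until z = y^h₁ ··· y^hₛ is alive
    draw e uniformly from {e in [s] : z^e is alive}
    leaf[i] = y^h₁ or z^e, by a fair coin
  return the leaves combined by ⋆ along a complete binary tree
```

**Lemma 11 (Descent).** *For $d\ge2$, Algorithm 1 multiplies the cost by at most $d^{O(1)}$. Suppose $Q_1\trianglelefteq Q\le P$, where $T=Q/Q_1$ is simple and $\mu(T)\le d$. If $\|y\|_Q\le1/12$, then with probability at least $d^{-O(1)}$ the output $y'$ satisfies $\|y'\|_{Q_1}\le1/12$.*

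*Proof.* The three phases multiply the cost by at most $O(\log^3(8bs))$, $3s^2$ and $b^3$.

By (2), with probability at least $d^{-O(1)}$ the first phase ends with $\|y\|_Q\le1/(48bs)$. Fix such a $y$. The rejections and the exponents depend only on $U$-components. So the $P$-components of the accepted samples are independent, uniform, and independent of the exponents.

The $P$-components of the leaves are thus independent and have a conjugation-invariant law. The extra conjugations in $\star$ do not change such laws. Hence $\bar y'$ is distributed as the plain balanced commutator $w$ of these components, and $\mathbb E\|y'\|_{Q_1}=\Pr[w\notin Q_1]$.

Except with probability $1/48$, all $bs$ conjugates of $\bar y$ drawn for the leaves lie in $Q$. Condition on this event. Their images in $T$ are independent draws from one conjugation-invariant distribution $\nu$. If $T$ is abelian, then $w\in Q_1$. Otherwise each leaf is trivial in $T$ with probability at least $1/(4s^2)$, for the following reasons.

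- If $\nu(1)>1/2$, it suffices that the coin chooses $y^{h_1}$ and that this draw is trivial.
- If $\nu(1)\le1/2$, take $e_1,e_2$ from Lemma 10(b). They are coprime and $z$ is alive, so $z^{e_1}$ or $z^{e_2}$ is alive. Thus $e\in\{e_1,e_2\}$ with probability at least $1/s$. Given such an $e$, Lemma 10(a,b) makes $z^e$ trivial in $T$ with probability at least $1/(2s)$. The coin chooses $z^e$ with probability $1/2$.

A single trivial leaf makes $w$ trivial in $T$. Therefore
$$\Pr[w\notin Q_1]\le\tfrac1{48}+\bigl(1-\tfrac1{4s^2}\bigr)^b\le\tfrac1{24},$$
and Markov's inequality finishes the proof. ∎

**Lemma 12 (Isolation).** *A cheap alive $y$ with $\bar y=1$ can be found in expected time $n^{O(1)}$.*

*Proof.* Let $P_{\rm sol}$ be the largest solvable normal subgroup of $P$. By (F4), $P/P_{\rm sol}$ acts faithfully on at most $n$ points. Fix an orbit of this action, and a maximal chain $P=P_0>\dots>P_t$ down to the stabilizer of one of its points.

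The group $P_{i-1}$ acts primitively on the cosets of $P_i$, with some kernel $C_i\le P_i$. Apply Lemma 11 along a composition series of $P_{i-1}/C_i$, with $d=\mu(T)$ for each factor $T$. If all these steps succeed, we pass from $\|y\|_{P_{i-1}}\le1/12$ to $\|y\|_{P_i}\le\|y\|_{C_i}\le1/12$. By (F5), the product of all the parameters $d$ along the chain is at most
$$\prod_i|P_{i-1}:P_i|^5\le n^5.$$
An alive sample has $\|y\|_P=0$. Starting from one, we thus reach a cheap $y$ with $\|y\|_{P_t}\le1/12$ with probability at least $n^{-O(1)}$. By (2), $\lceil\log_2\log_2n\rceil$ further rounds of $y\leftarrow y\star y$ give $\|y\|_{P_t}<1/n$ with probability $\Omega(1/\log n)$. Then $\bar y$ fixes the whole orbit.

The algorithm need not compute the action or the chain. A *trial* guesses the parameters in turn, choosing each $d\in\{2,\dots,n^5\}$ with probability $1/d^2$ and stopping with the remaining probability, which exceeds $1/3$. It also stops if the product of the parameters would exceed $n^5$, and it ends with the rounds above. Every trial returns a cheap alive element. For each orbit, this element fixes the orbit pointwise with probability at least $n^{-O(1)}$.

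Run $n^{O(1)}$ trials, so that with probability at least $1/2$ every orbit is fixed by some trial. Combine the results by $\star$ along a balanced binary tree. The element $y\star z$ lies in every normal subgroup that contains $y$ or $z$. We therefore obtain a cheap alive $y$ with $\bar y\in P_{\rm sol}$.

Each further round of $y\leftarrow y\star y$ moves $\bar y$ one step down the derived series of $P_{\rm sol}$. By (F3), $O(\log n)$ rounds give $\bar y=1$, and they multiply the cost by $n^{O(1)}$. Test the result and restart if it fails. ∎

### 5.3 Assembling the Layers

*Proof of Theorem 8.* Using (F1), compute normal subgroups $G=N_0>N_1>\dots>N_t=1$ as follows. If $N_i$ is not perfect, let $N_{i+1}=N_i'$. If it is perfect, let $N_{i+1}$ be maximal among the normal subgroups of $G$ properly contained in $N_i$. In the second case $N_i/N_{i+1}$ is a direct product of nonabelian simple groups.

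A *lift* of $g\in N_i$ is a product whose value lies in $gN_{i+1}$. Since $t\le\log_2|G|$, it suffices to find lifts of cost $En^{O(1)}$ in every layer. We then divide $g$ by its lift and continue in the next layer.

*Lifts when $N_i$ is perfect.* Put $K=N_{i+1}$, and let $U=N/K$ be a simple factor of $N_i/K$. Let $H$ consist of the elements of $G$ that normalize $N$ and induce an inner automorphism of $U$. Then $H/K=U\times C_{H/K}(U)$. The layer has at most $\log_2|G|$ simple factors, so (F4) gives $|G:H|\le n\log_2|G|\le n^3$.

Lemma 12 yields a cheap $y\in N\setminus K$. Apply Lemma 10 with $d=n$. By (a), a product of $s$ random $H$-conjugates of $y$ takes each value in $U$ with probability at least $1/(2|U|)$. Drawing such products and testing their first $s$ powers gives a cheap lift of any accessible element, in expected polynomial time. By (c), we obtain cheap lifts for all of $U$. Treating each simple factor in turn covers the layer.

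*Generators of a perfect $N_i$.* We claim that $N_i$ equals the normal closure $J$ of the elements $y$ isolated in layer $i$ and the later layers. By downward induction, $J$ contains the next perfect term $N_{i'}$, which may be trivial. Also $JN_{i+1}=N_i$. So the perfect group $N_i/J$ is a quotient of the solvable group $N_{i+1}/N_{i'}$, and is trivial. Each $y$ was built directly from samples, so costs do not accumulate across layers. Lemma 9 now gives cheap generators of $N_i$.

*Generators of $K=N_{i+1}$ when $N_i$ is perfect.* The subgroups $Q_j=(N_i\cap G_j)K/K$ form a chain from $N_i/K$ to 1 with indices at most $n$. Choose right transversals $Y_j\ni1$ of $Q_j$ in $Q_{j-1}$. Lift their elements cheaply, with 1 lifted to 1. For $g\in N_i$, let $\hat g$ be the unique product of lifts in $Y_n\cdots Y_1$ that is congruent to $g$ modulo $K$.

Consider the cheap elements $g\hat g^{-1}\in K$, where $g$ is a cheap generator of $N_i$ or a product of two lifts. Modulo their normal closure, each set $Y_n\cdots Y_j$ is closed under multiplication, by downward induction on $j$. Moreover $Y_n\cdots Y_1$ contains the generators. The quotient of $N_i$ thus has at most $|N_i/K|$ elements, so this normal closure is $K$. Lemma 9 gives cheap generators of $K$.

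*The remaining layers.* Here we follow Eberhard et al. [2026, Section 3]. The derived subgroup is the normal closure of the commutators of the generators. Generators of cost $\kappa$ for $N_i$ therefore give generators of cost at most $4\kappa+2$ for $N_i'$. Each maximal run of non-perfect terms starts at $G$ or just after a perfect term, where we have cheap generators. By (F3) the run has length $O(\log n)$. So every $N_i$ has cheap generators $y_1,\dots,y_k$ with $k\le\log_2|G|$.

To lift $g$ in an abelian layer, find the least $e\ge0$ with $gy_k^{-e}\in\langle y_1,\dots,y_{k-1}\rangle N_{i+1}$, and continue with $y_{k-1}$. Every exponent is less than $E$, so the lift costs $En^{O(1)}$.

*Replacing samples by scrambles.* The procedure uses $n^{O(1)}$ samples in expectation. Abort it when it has used four times that bound. Replace each sample by a lazy random walk of $\tau=O(AD^2n\log n)$ steps. By (F2), this changes the joint law of the samples by at most $1/4$ in total variation. With probability at least $1/2$, we obtain a word for $g$ of length $\tau En^{O(1)}$.

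The word can be checked. We may therefore try the guesses $1,2,4,\dots$ for $D$, with $O(\log(2/\delta))$ runs for each guess, and stop at the first correct word. ∎

**Remark 13.** Unlike the model of Theorem 4, the learned model may have exponentially large scores, although they have polynomially many bits. The learner uses scrambles and group computations. We make no claim about the Bootstrap process used in the experiments of Orseau et al. [2023].

## 6 Hardness

The dependence on $E$ cannot be dropped under a standard cryptographic assumption. The shortest independent vectors problem (SIVP) asks for $k$ linearly independent vectors of a $k$-dimensional lattice, the longest of which is as short as possible. No polynomial-time algorithm is known to approximate it within any polynomial factor.

**Theorem 14 (Hard puzzles).** *Suppose a randomized algorithm, given a puzzle with cyclic $G$, an upper bound $D$ on its diameter and a state, finds a solution in time $\mathrm{poly}(n,A,D)$ with probability at least $1/2$. Then SIVP can be approximated within a polynomial factor, on all lattices, in randomized polynomial time.*

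*Proof.* We use the one-dimensional form, due to Brakerski and Vaikuntanathan [2015], of the reduction of Ajtai [1996]. Let $q=q_1\cdots q_k$ with the $q_i$ pairwise coprime. Let $m\ge Ck\log q$ for a suitable constant $C$, and assume $q_i\ge t\cdot\omega(\sqrt{mk\log k})$ for all $i$. Consider the task of finding, for a uniform $v\in\mathbb Z_q^m$, a nonzero integer vector $z$ with $\|z\|\le t$ and $\langle v,z\rangle\equiv0\pmod q$. They show that this is at least as hard as approximating SIVP in dimension $k$ within $t\cdot\tilde O(\sqrt{mk})$.

Split the first $k^2$ primes into $k$ groups of $k$, with products $q_i\ge2^k$. Take $m=\mathrm{poly}(k)$ as above, with $m\ge4\log_2q$. Given $v$, build a puzzle with one dial of $p$ pieces for each of these primes $p$. For each $i<m$, two actions turn all the dials by $\pm v_i$. Then $n$ and $A$ are polynomial in $k$, and the Chinese remainder theorem identifies $G$ with a subgroup of $\mathbb Z_q$.

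The nonempty subset sums of $v_1,\dots,v_{m-1}$ are uniform and pairwise independent. By Chebyshev's inequality and a union bound, they cover $\mathbb Z_q$ except with probability $q^2/(2^{m-1}-1)=o(1)$. In that case $G=\mathbb Z_q$ and the diameter is at most $m$.

Run the algorithm on the state $v_m$. Counting the actions of its solution with signs gives a vector $z$ with $z_m=1$, $\langle v,z\rangle\equiv0$ and $\|z\|_1\le t=\mathrm{poly}(k)$. Since $q_i\ge2^k$, the reduction applies. ∎

By Theorem 4, these puzzles still have small context models that solve them quickly. Only finding such a model is hard.

## 7 Conclusion

We have shown that contexts on logarithmically many pieces suffice to solve every permutation puzzle. Such a model can be learned in time polynomial in the size and the diameter of the puzzle whenever $E$ is polynomially bounded, which includes all transitive puzzles. Without a bound on $E$, learning is at least as hard as approximating worst-case lattice problems.

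Our exponents are large, and the algorithms are not meant to compete with the practical LTS+CM. We leave three questions open. Does a constant order suffice for every puzzle? Can the models of Theorem 4, with their small parameters, be learned within the time of Theorem 7? And can a search-and-learn loop that only minimizes the convex LTS loss achieve a similar guarantee?

## References

[Ajtai, 1996] M. Ajtai. Generating hard instances of lattice problems. *STOC*, 1996.

[Aschbacher and Guralnick, 1989] M. Aschbacher and R. Guralnick. On abelian quotients of primitive groups. *Proc. AMS*, 107, 1989.

[Babai et al., 2004] L. Babai, R. Beals, and Á. Seress. On the diameter of the symmetric group: polynomial bounds. *SODA*, 2004.

[Babai et al., 2009] L. Babai, P. Pálfy, and J. Saxl. On the number of $p$-regular elements in finite simple groups. *LMS J. Comput. Math.*, 12, 2009.

[Beals et al., 2003] R. Beals, C. Leedham-Green, A. Niemeyer, C. Praeger, and Á. Seress. A black-box group algorithm for recognizing finite symmetric and alternating groups, I. *Trans. AMS*, 355, 2003.

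[Blum, 1992] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Inf. Process. Lett.*, 42, 1992.

[Brakerski and Vaikuntanathan, 2015] Z. Brakerski and V. Vaikuntanathan. Constrained key-homomorphic PRFs from standard lattice assumptions. *TCC*, 2015.

[Chakraborty et al., 2018] D. Chakraborty, D. Das, M. Koucký, and N. Saurabh. Space-optimal quasi-Gray codes with logarithmic read complexity. *ESA*, 2018.

[Diaconis and Saloff-Coste, 1993] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 21, 1993.

[Driscoll and Furst, 1987] J. Driscoll and M. Furst. Computing short generator sequences. *Inf. Comput.*, 72, 1987.

[Eberhard et al., 2026] S. Eberhard, E. Maini, L. Sabatini, and G. Tracey. Diameter bounds for arbitrary finite groups and applications. arXiv:2604.15303, 2026.

[Even and Goldreich, 1981] S. Even and O. Goldreich. The minimum-length generator sequence problem is NP-hard. *J. Algorithms*, 2, 1981.

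[Furst et al., 1980] M. Furst, J. Hopcroft, and E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.

[Glasby, 1989] S. Glasby. The composition and derived lengths of a soluble group. *J. Algebra*, 120, 1989.

[Helfgott and Seress, 2014] H. Helfgott and Á. Seress. On the diameter of permutation groups. *Ann. Math.*, 179, 2014.

[Helfgott et al., 2015] H. Helfgott, Á. Seress, and A. Zuk. Random generators of the symmetric group: diameter, mixing time and spectral gap. *J. Algebra*, 421, 2015.

[Kantor and Luks, 1990] W. Kantor and E. Luks. Computing in quotient groups. *STOC*, 1990.

[Kantor and Seress, 2001] W. Kantor and Á. Seress. Black box classical groups. *Memoirs AMS*, 149, 2001.

[Kleidman and Liebeck, 1990] P. Kleidman and M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.

[Korf, 1985] R. Korf. Macro-operators: a weak method for learning. *Artificial Intelligence*, 26, 1985.

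[Kozma and Thom, 2016] G. Kozma and A. Thom. Divisibility and laws in finite simple groups. *Math. Ann.*, 364, 2016.

[Liebeck and Shalev, 2001] M. Liebeck and A. Shalev. Diameters of finite simple groups: sharp bounds and applications. *Ann. Math.*, 154, 2001.

[Lohrey and Thumm, 2026] M. Lohrey and A. Thumm. Word length and diameter in permutation groups. arXiv:2609.26307, 2026.

[Minkwitz, 1998] T. Minkwitz. An algorithm for solving the factorization problem in permutation groups. *J. Symbolic Comput.*, 26, 1998.

[Orseau et al., 2018] L. Orseau, L. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. *NeurIPS*, 2018.

[Orseau et al., 2023] L. Orseau, M. Hutter, and L. Lelis. Levin tree search with context models. *IJCAI*, 2023. arXiv:2305.16945.

[Kovács and Praeger, 2000] L. Kovács and C. Praeger. On minimal faithful permutation representations of finite groups. *Bull. Austral. Math. Soc.*, 62, 2000.

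[Seress, 2003] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[Steinberg, 1968] R. Steinberg. Endomorphisms of linear algebraic groups. *Memoirs AMS*, 80, 1968.

## A Standard Facts

**(F1)** In permutation groups and their quotients, the following take polynomial time [Kantor and Luks, 1990; Seress, 2003]:

- testing membership, and computing orders, point stabilizers, normal closures, derived series and chief series;
- splitting a nonabelian chief factor, and its elements, into simple components;
- computing the normalizer and the centralizer of such a component.

These algorithms return permutations, not short words.

**(F2)** The lazy random walk stays put with probability $1/2$ and otherwise applies a uniform action. Its transition matrix has norm at most $1-1/(2AD^2)$ on the vectors with zero sum [Diaconis and Saloff-Coste, 1993].

**(F3)** A solvable group $S$ has derived length $O(1+\log\log|S|)$ [Glasby, 1989]. This is $O(\log n)$ when $|S|\le n!$.

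**(F4)** If a quotient of a subgroup of $\mathrm{Sym}(n)$ has no nontrivial abelian normal subgroup, then it embeds in $\mathrm{Sym}(n)$ [Kovács and Praeger, 2000]. For nonabelian simple $U$, $|\mathrm{Out}(U)|\le\mu(U)$ [Aschbacher and Guralnick, 1989, Lemma 2.7].

**(F5)** For a primitive group of degree $d\ge2$, the product of $\mu(T)$ over its composition factors $T$, with multiplicity, is less than $d^5$ [Eberhard et al., 2026, Theorem 1.8].

We also justify the first bound of Example 1. For transitive groups, $E\le n^{O(1)}$ [Eberhard et al., 2026, Lemma 7.1]. In general, let $N\trianglelefteq G$, and let $K_i$ be the kernel of $N$ on the first $i$ orbits. Then $K_{i-1}N'/K_iN'$ is an abelian quotient of $K_{i-1}/K_i$, which is a normal subgroup of the transitive group induced on the $i$-th orbit. Multiplying the exponents of these $b$ quotients gives $E\le n^{O(b)}$.

## B Simple Groups

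*Proof of Lemma 10.* Each claim remains true when $\gamma$ increases, so it suffices to prove polynomial bounds.

**Part (a).** There is $k=O(\log|T|)=O(d\log d)$ such that every element of $T$ is a product of $k$ conjugates of any $z\ne1$ [Liebeck and Shalev, 2001]. For a nontrivial irreducible character $\chi$, let
$$\Delta(z)=\sqrt{2-2|\chi(z)|/\chi(1)}.$$
This is the normalized Frobenius distance from the unitary matrix representing $z$ to the scalars of modulus 1. It is therefore subadditive and conjugation-invariant.

We have $\chi(1)\ge2$, and $|\chi|^2$ has mean 1, so some element has $\Delta\ge1$. Hence $\Delta(z)\ge1/k$ for all $z\ne1$, and $|\mathbb E_\nu\chi|/\chi(1)\le1-1/(4k^2)$. Fourier inversion gives
$$\bigl||T|\,\nu^{*s}(z)-1\bigr|\le|T|\bigl(1-\tfrac1{4k^2}\bigr)^s,$$
which is at most $1/2$ for some $s=d^{O(1)}$.

**Parts (b) and (c).** We use the classification and the known minimal degrees [Kleidman and Liebeck, 1990, Chapter 5]. For a suitable constant $\gamma_0$, one of the following three cases holds. In the last two, an effective isomorphism to the natural copy of $T$ can be found in expected time $d^{O(1)}$ [Beals et al., 2003; Kantor and Seress, 2001].

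*Case 1: $|T|\le d^{\gamma_0}$.* Take $e_1=e_2=1$. Every element is accessible.

*Case 2: $T=\mathrm{Alt}(m)$ with $8\le m\le d$.* Let $e_1$ be the largest odd number at most $m$, and let $e_2=e_1-2$. The $e_i$-cycles form a fraction $2/(e_i(m-e_i)!)\ge1/(3m)$ of $T$, which proves (b).

For (c), let $e\le m-3$ be the largest integer coprime to 6, so that $m-3-e\le3$. A 3-cycle $u$ is a power of its product with any disjoint $e$-cycle. These products have order $3e$ and form a fraction at least $1/(3m^4)$ of $T$. So 3-cycles are accessible, and every element is easily written as a product of at most $m$ of them.

*Case 3: $T$ is classical, with a natural module $V$ such that $\dim V\ge30$ and $|V|\le d^2$.* Let $p$ be the characteristic, and let $\hat T\le\mathrm{GL}(V)$ be the corresponding quasisimple group. Its center has order prime to $p$, and its elements have order less than $|V|$.

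The group $T$ has $|T|_p^2$ elements of $p$-power order, where $|T|_p$ is the $p$-part of $|T|$ [Steinberg, 1968]. By the order formulas, they form a fraction at least $|V|^{-2}$. Take for $e_1$ the largest power of $p$ below $|V|$. The elements of order prime to $p$ form a fraction at least $1/(2\dim V)$ [Babai et al., 2009]. Take for $e_2$ their most frequent order. This proves (b).

For (c), fix a standard basis of $V$ and consider its $|V|^{O(1)}$ root elements. A root element $u$ has $p$-power order. It acts trivially on a coordinate subspace $V_0$ of codimension at most 4, nondegenerate if there is a form, and it preserves the complementary coordinate subspace. It thus commutes with the quasisimple classical group $\hat T(V_0)$ acting on $V_0$, which has index $|V|^{O(1)}$ in $\hat T$.

At least a $1/(2\dim V)$ fraction of the $z\in\hat T(V_0)$ have order prime to $p$, and for each of them $u$ is a power of $uz$. So the image of every root element in $T$ is accessible.

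Finally, remove basis vectors one at a time, or hyperbolic pairs if there is a form, until the dimension is bounded. This gives a chain of classical subgroups, which we end with the trivial group. Each term is generated by the root elements it contains, and consecutive indices are $|V|^{O(1)}$. Breadth-first search in the successive coset spaces writes any element as a product of $|V|^{O(1)}$ root elements, in time $|V|^{O(1)}$. ∎

## C Table of Notation

| Symbol | Meaning |
|---|---|
| $n$, $A$, $D$ | Number of pieces, number of actions, diameter |
| $G$, $G_j$ | Group of states, subgroup fixing pieces $1,\dots,j$ |
| $E$ | Largest exponent of $N/N'$ over $N\trianglelefteq G$ |
| $u_{j,x}$ | Element of $G_{j-1}$ sending piece $j$ to location $x$ |
| $\mathcal Q(g)$, $\beta_{c,a}$, $w_{c,a}$ | Active contexts, parameters, scores |
| $R$, $X$ | Register pieces, set of register values |
| $\mu(T)$ | Least degree of a faithful permutation representation |
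| $\gamma$ | Constant of Lemma 10 |
| $U$, $P$, $\bar y$ | Factor to isolate, its complement, $P$-component of $y$ |
| $y\star z$ | Commutator of $y$ with a random conjugate of $z$, kept alive |
| $\Vert y\Vert_Q$ | Fraction of the cosets of $Q$ moved by $\bar y$ |
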